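# How Local Can k-bit Hamming Compressed Sensing Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—k-bit Hamming compressed sensing (HCS) estimates the d-level quantization of a unit vector in $\mathbb R^n$, coordinate by coordinate, from m linear measurements quantized to k levels. Its matrix is dense, and every coordinate reads all m measurements. We determine how far both costs can be reduced. We require entrywise error $1/d$, with probability $2/3$ for each fixed signal, from noiseless non-adaptive measurements, where d lies between a large constant and $n^{1/3}$. Let $m=Md^2\log n$, with M at least a large constant. For $k\ge3$, the least number of nonzeros per column and the least number of preselected measurements read per coordinate are both $\Theta(1+d/k+\log n/\log M)$. One construction attains both, with a fixed uniform quantizer and no dither. It uses dependent rows and nonzero thresholds, and two further bounds explain why. For well-conditioned matrices with $m\le n/1000$, both costs are $\Omega(d^4/(k^2m))$. For sign measurements, the optimal number of preselected reads is $\Theta(d^2+\log n/\log M)$.**

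## I. Introduction

Quantized compressed sensing studies what can be learned about a signal $x\in\mathbb R^n$ from
$$y=Q(\Phi x),\qquad \Phi\in\mathbb R^{m\times n},$$
where $Q$ reports which of $k$ intervals contains each entry. The coarsest case is $y=\operatorname{sign}(\Phi x)$ [3]. In 1-bit and k-bit HCS, Zhou and Tao [1][2] ask only for the $d$-level quantization of a unit vector, which need not be sparse. They decode each coordinate separately, aiming at cheap hardware, cheap computation, and a trade-off among $m$, $k$ and $d$.

The order of $m$ leaves no room for improvement. Correlating Gaussian rows with their signs, as in [4], gives entrywise error $1/d$ from $O(d^2\log n)$ measurements. For $d\le n^{1/3}$, this order is necessary even without quantization [7][8]. Finer trade-offs between $m$ and $k$ are known for sparse signals and Euclidean error [5][6], using Gaussian or sub-Gaussian rows.

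The work per coordinate is a different matter. In HCS, each coordinate enters all $m$ measurements and is decoded from all of them. CountSketch [9] reduces both numbers to $O(\log n)$, but each of its buckets needs about $d$ levels, since any bucket may hold a large coordinate. Reading every bucket through $k$-level quantizers multiplies $m$ by about $d/k$. One-bit schemes with fast decoders can identify large coordinates or supports [10][11], but to estimate the values, [10] returns to a dense Gaussian matrix. We know of no earlier scheme with boundedly many levels and optimal $m$ that estimates the values from $o(d^2)$ reads each.

This paper gives such a scheme and proves it optimal. Buckets share one wide-range measurement of their sum. A large bucket is recovered by subtracting the others, whose partial sums need much less range.

For $d$ between a large constant and $n^{1/3}$, and $m$ a large constant multiple of $d^2\log n$, the contributions are: 1) for $k\ge3$, a matrix with $O(d/k+\log n)$ nonzeros per column and as many preselected reads per coordinate; 2) a matching lower bound for each cost, over all matrices and decoders; 3) a lower bound of $\Omega(d^2/(k^2\log n))$ for well-conditioned matrices; 4) the exact order $d^2+\log n$ of preselected reads for sign measurements. Thus passing from signs to three levels replaces $d^2$ by $d$. The theorems also cover larger $m$.

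Several ingredients are borrowed. Hashing and medians come from [9], and discarding saturated readings appears in [13]. Counter Braids [12] also share dynamic range, but through carries between counters, which scalar quantization does not provide. Our general lower bound combines the Gaussian channel argument of [7] with a probe-counting argument in the style of [14].

## II. Quantization and Cost Measures

Logarithms are natural. The symbols $c,C,d_0,M_0$ and all implied constants are positive and absolute. Throughout, $n,d\ge2$ and
$$M=\frac{m}{d^2\log n},\qquad \Lambda=1+\frac{\log n}{\log(2+M)}.$$

**Definition 1. (Scheme)** *A scheme consists of a matrix $\Phi$ with at most $m$ rows, a partition of $\mathbb R$ into at most $k$ intervals for each row, and a decoder $y\mapsto\hat x$. These may be jointly random, independently of $x$. The scheme is accurate if*
$$\Pr(\|\hat x-x\|_\infty\le 1/d)\ge 2/3\quad\text{for every }x\in\mathbb S^{n-1}.$$
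*It has **weight** $q$ if each column of $\Phi$ has at most $q$ nonzeros. It has **locality** $q$ if each $\hat x_j$ is computed from at most $q$ measurements, whose indices do not depend on $x$.*

Split $[-1,1]$ into $d$ equal bins. An estimate with error $1/d$ gives each bin index to within one. Replacing $d$ by $2/\gamma$ gives exact recovery when all coordinates are at least $\gamma$ from the bin boundaries.

Our construction uses only the uniform quantizer $Q$ with thresholds $l-k/2$, $1\le l<k$, and bins closed on the left. We first show that rescaled copies of $Q$ act as one finer quantizer.

**Lemma 1. (Vernier)** *Let $k\ge3$, $N\ge1$ and $\delta>0$. There are at most $1+60N/k$ scales $\lambda>0$ such that the values $Q(v/\lambda)$ locate $v$ in an interval of length at most $\delta$ whenever $|v|<N\delta$.*

*Proof:* Take $\delta=1$, and let $\theta=k/2-1\ge k/6$ be the largest threshold. Use $\lambda=1$. For each $i\ge0$ with $2^i\theta<N$, put $H=2^{i+1}$ and also use $2H+1$ equally spaced scales, including the endpoints, in
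$$I_H=[H\max\{1/2,\,1-2/\theta\},\ H].$$
Their spacing is at most $1/\theta$. The total number of scales is at most $1+10N/\theta$.

The measurements compare $v$ with every product of a scale and a threshold. It suffices to show that every $|v|<N$ lies between two distinct products at distance at most one. For $|v|\le\theta$, use $\lambda=1$. Otherwise assume $v>\theta$ by symmetry, and choose $H$ with $\theta/2<v/H\le\theta$. Let $t$ be the least threshold with $t\ge v/H$. Then $\theta/2<t\le\theta$ and $t-1<v/H$, so $v/t\in I_H$. Multiplying two consecutive scales around $v/t$ by $t$ gives the required products. ■

We call this *reading $v$ with step $\delta$ and range $N\delta$*. The reading returns the midpoint of the located interval if its length is at most $\delta$, and an *erasure* otherwise. A returned number is always within $\delta/2$ of $v$, even when $v$ is out of range.

## III. Sharing the Dynamic Range

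Reading $S$ numbers separately, each with step one and range $kS$, costs order $S^2$ measurements. We reduce this to $O(S)$, provided that the numbers other than the requested one have moderate partial sums.

Let $S\ge1$ be a power of two. Set $s_0=1$. Let $s_{\ell+1}$ be the least power of two exceeding $s_\ell^{5/4}$, capped at $S$, and stop at $s_L=S$. Then $s_\ell<s_{\ell+1}\le2s_\ell^{5/4}$.

For $b\in\{1,\dots,S\}$, let $D_\ell(b)$ be the dyadic block of length $s_\ell$ containing $b$. For $u\in\mathbb R^S$ we have
$$u_b=\sum_{a=1}^S u_a-\sum_{\ell<L}c_\ell(b),\qquad c_\ell(b)=\sum_{a\in D_{\ell+1}(b)\setminus D_\ell(b)}u_a.\tag{1}$$

**Lemma 2. (Shared range)** *For $k\ge3$, there are $O(S)$ quantized linear measurements of $u$ from which a query $b$ returns either an erasure or a number within one of $u_b$. It returns a number whenever $|u_b|\le kS$ and*
$$|c_\ell(b)|<s_{\ell+1}^{5/8}\quad\text{for all }\ell<L.\tag{2}$$
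*For $k=3$, a query needs only $O(1+\log S)$ adaptively chosen reads.*

*Proof:* Read the total sum with step one and range $2kS$. By Lemma 1, this costs $O(S)$ measurements.

At level $\ell$ there are $S/s_\ell$ sums $c_\ell(b)$. Read each with step $s_{\ell+1}^{-1/8}/12$ and range $s_{\ell+1}^{5/8}$. Each costs $O(s_{\ell+1}^{3/4})=O(s_\ell^{15/16})$ measurements. All levels together therefore cost $O(S\sum_\ell s_\ell^{-1/16})=O(S)$.

A query evaluates (1) on the readings, and returns an erasure if any of them is erased. Otherwise its error is at most
$$\frac12+\frac1{24}\sum_{a\ge1}2^{-a/8}<1.$$
Under the stated conditions, the total sum has magnitude below $kS+2S\le2kS$, so all readings are in range.

For $k=3$, perform each reading by binary search among its $O(N)$ products. The numbers $\log s_\ell$, $1\le\ell<L$, grow at least geometrically, so the total cost is $O(1+\log S)$. ■

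## IV. Cancellation based Recovery

Let $W$ be a large parameter. Let $B$ be the power of two in $[4Wd^2,8Wd^2)$, and put $R=1+\lceil8\log n/\log W\rceil$.

For each repetition $\rho\le R$ and coordinate $i$, independently draw a uniform bucket $h_\rho(i)\in\{1,\dots,B\}$ and a uniform sign $\xi_\rho(i)$. Define
$$u^\rho_b=2d\sum_{i:\,h_\rho(i)=b}\xi_\rho(i)x_i.$$
Let $S_\rho\ge1$ be the least power of two with $kS_\rho\ge2^{2-\rho}d+1$. Then
$$S_\rho\le1+2^{3-\rho}d/k\le B.\tag{3}$$
Split the buckets of repetition $\rho$ into groups of size $S_\rho$, and apply Lemma 2 to each group. The resulting linear forms in $x$ are the rows of $\Phi$.

The guaranteed range for $x_j$ halves with each repetition. This is affordable because a unit vector has few large coordinates, so few repetitions suffice to protect them. It is also why $d/k$ and $\log n$ will add rather than multiply. The decoder does not know $|x_j|$, so it uses the erasures to decide how many repetitions to trust.

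**Algorithm 1** Local decoder for coordinate $j$

> **Input:** For each $\rho$, the measurements of the group containing $h_\rho(j)$.
> **Output:** An estimate $\hat x_j$.
> 1. For each $\rho$, query bucket $h_\rho(j)$ by Lemma 2. If the answer is a number, multiply it by $\xi_\rho(j)/(2d)$.
> 2. Find the largest $r\in\{1,\dots,R\}$ such that at least half of the first $r$ answers are numbers.
> 3. Return the median of those numbers, or zero if there is no such $r$.

## V. Recovery Error Bound

**Theorem 1. (Local recovery)** *Let $k\ge3$ and $M\ge M_0$. There is a scheme using the fixed quantizer $Q$ whose weight and locality are $O(d/k+\Lambda)$, and which satisfies*
$$\Pr(\|\hat x-x\|_\infty\le1/d)\ge0.9\quad\text{whenever }\|x\|_2\le1.$$
*For $k=3$, each $\hat x_j$ can also be computed from $O(\log^2d+\Lambda)$ adaptively chosen reads.*

*Proof:* The construction has $O(RB)\le CWd^2\log n$ rows. Take $W=M/C$, so that $R=O(\Lambda)$. A coordinate enters one group per repetition and reads only that group. By (3), both costs are
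$$O\Big(\sum_\rho S_\rho\Big)=O(R+d/k).$$
The adaptive cost is $O(\sum_\rho(1+\log S_\rho))=O(R+\log^2d)$.

Fix $j$ and write $b=h_\rho(j)$. Call repetition $\rho$ *good* if (2) holds in the group of $b$ and
$$|u_b^\rho-2d\xi_\rho(j)x_j|\le1.$$
Given $b$, the expression inside this absolute value has second moment at most $4d^2/B\le1/W$. The sum $c_\ell(b)$ does not involve $x_j$, and has second moment at most $s_{\ell+1}/W$. By Chebyshev's inequality, a repetition is bad with probability at most
$$\frac1W\Big(1+\sum_{a\ge1}2^{-a/4}\Big)\le\frac7W.$$
By Lemma 2, a good repetition returns either an erasure or a number within $1/d$ of $x_j$. It returns a number if $|x_j|\le2^{1-\rho}$.

Let $r_j\ge1$ be the largest $r\le R$ with $|x_j|\le2^{1-r}$. Suppose that for every $r\in[r_j,R]$, fewer than $r/4$ of the first $r$ repetitions are bad. Then $r_j$ qualifies in step 2, so the selected $r$ is at least $r_j$. Of the at least $r/2$ numbers used, fewer than $r/4$ are inaccurate. Their median is therefore within $1/d$ of $x_j$.

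Put $\eta=2(7/W)^{1/4}$. For large $M_0$, we have $\eta\le\min\{W^{-1/8},1/180\}$. By independence, at least $r/4$ of the first $r$ repetitions are bad with probability at most $\eta^r$. Hence coordinate $j$ fails with probability at most $2\eta^{r_j}$.

If $r_j=r<R$, then $|x_j|>2^{-r}$, which holds for fewer than $4^r$ coordinates. The total failure probability is at most
$$2\sum_{r\ge1}(4\eta)^r+2n\eta^R\le16\eta+2\eta\le0.1.\qquad■$$

## VI. Lower Bound for Arbitrary Matrices

From here on we assume $d_0\le d\le n^{1/3}$. In particular, $n$ is large.

**Theorem 2. (Converse)** *For any $k\ge2$, an accurate scheme with weight $q$, or with locality $q$, satisfies $M\ge c$ and*
$$q\ge c(d/k+\Lambda).$$
*For $k=3$, even adaptive reading requires $c\Lambda$ reads per coordinate in the worst case.*

*Proof:* First take $x=te_1+\sqrt{1-t^2}\,e_2$, with $t$ uniform on $[-1,1]$. For a fixed realization of the scheme, $\hat x_1$ depends on at most $2q$ measurements that vary with $t$. A line meets a circle at most twice, so each of them changes value at fewer than $2k$ points. Outside a finite set, $\hat x_1$ thus takes at most $4qk+1$ values. Each value is within $1/d$ of $t$ with probability at most $1/d$. Therefore $4qk+1\ge2d/3$, which gives $q\ge cd/k$ and $q\ge1$.

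For the logarithmic term, let $J$ be a uniform set of $K=\lfloor d^2/784\rfloor$ coordinates. With independent uniform signs and $Z\sim\mathcal N(0,I_n)$, set
$$u=\frac{7\sqrt n}{d}\sum_{j\in J}\pm e_j,\qquad X=u+Z,\qquad x=X/\|X\|_2.$$
Here $\|u\|_2\le\sqrt n/4$. With probability at least $5/6$, we have $\sqrt n/2\le\|X\|_2\le2\sqrt n$ and $\|Z\|_\infty\le\sqrt n/(2d)$. In that case $|x_j|>3/d$ on $J$ and $|x_j|\le1/d$ elsewhere. We can therefore fix a realization of the scheme for which
$$J=\{j:|\hat x_j|>2/d\}\tag{4}$$
has probability at least $1/2$. If $P$ projects onto the row space of $\Phi$, then
$$\mathbb E\|Pu\|_2^2=\frac{49K}{d^2}\operatorname{tr}P\le\frac m{16}.\tag{5}$$

Let $T_j$ be the support of column $j$ in the weight case, and the read set of coordinate $j$ in the locality case. Put $T=\bigcup_{j\in J}T_j$ and $s=\min\{Kq,m\}$. Define subspaces $V\subseteq U$ of the row space as follows.

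- In the weight case, $U$ is the row space and $V=\Phi^+(\mathbb R^T)$, where $\Phi^+$ is the pseudoinverse.
- In the locality case, $U=V$ is the span of the rows in $T$.

In both cases these spaces are determined by $T$, and $P_Uu\in V$ with $\dim V\le s$. Consider the data
$$Y=(T,\ P_UX,\ \|P_{U^\perp}X\|_2).$$
In the weight case, $Y$ determines $y$. In the locality case, it determines $y_T$, and hence $\{j:T_j\subseteq T,\ |\hat x_j|>2/d\}$. Either way, $J$ is recovered from $Y$ whenever (4) holds. Fano's inequality gives
$$I(u;Y)\ge\frac12\log\binom nK-\log2\ge\frac K6\log n-\log2.\tag{6}$$

We now bound the information in the three parts of $Y$. Counting subsets gives $H(T)\le s\log(em/s)$. Given $T$, the second part is a Gaussian channel whose input lies in $V$. The Gaussian capacity bound, Jensen's inequality and (5) yield
$$I(u;P_UX\mid T)\le\frac s2\log\Big(1+\frac m{16s}\Big).$$
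Given $T$, the third part can be simulated from $\|P_{U^\perp}u\|_2+\mathcal N(0,1)$ and an independent chi-square variable. It therefore carries at most $\frac12\log(1+n/16)$ nats.

The last two parts are independent given $u$, so these bounds add. Comparing with (6), and using $K\ge12$, we obtain
$$s\log(em/s)\ge\frac K{24}\log n.\tag{7}$$
The left side is at most $m$, which recovers the known bound $M\ge c$. Put $a=s/(K\log n)\le q/\log n$. Since $a\log(e/a)\le2\sqrt a$, (7) implies
$$2\sqrt a+a\log(CM)\ge1/24.$$
Hence $a\ge c/\log(2+M)$. Together with the first paragraph, this proves the bound on $q$.

For $q\ge1$ adaptive reads and $k=3$, let $T$ be the set of positions read for the coordinates in $J$. On (4), the pair $(T,y_T)$ determines $J$: run all decoders and discard those that leave $T$. This pair has at most $(3em/s)^s$ values. Fano's inequality gives (7) with $3em$ in place of $em$, and the same calculation applies. ■

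**Corollary 1. (Trade-off among $m$, $k$ and $d$)** *For $k\ge3$, $M\ge M_0$ and $d_0\le d\le n^{1/3}$, the least weight and the least locality of an accurate scheme are both*
$$\Theta\Big(1+\frac dk+\frac{\log n}{\log M}\Big),$$
*and one scheme attains both.*

*Remark:* At the optimal order of $m$, extra levels reduce the work in proportion to $k$, until $k$ reaches about $d/\log n$. The corollary also holds for $k=2$ if nonzero thresholds are allowed, since a three-level measurement is two comparisons. For $k=3$, the adaptive bound is optimal whenever $\log^2d=O(\Lambda)$.

## VII. Trade-offs for Restricted Schemes

### A. Well-conditioned matrices

Normalize the nonzero rows of $\Phi$ and keep one from each class of parallel rows. Call the result $A$. We say that $\Phi$ is *$\sigma$-conditioned* if $AA^\top\succeq\sigma^2I$. This allows a row to be repeated with many scales.

We use an average of Fisher information over the unknown location, a device familiar from one-bit mean estimation [15].

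**Lemma 3. (Information per threshold)** *Let $G\sim\mathcal N(0,1)$, and quantize $b+G$ with $t$ thresholds. The Fisher information $\mathcal I(b)$ of the output satisfies $\int_{\mathbb R}\mathcal I(b)\,db\le9t$.*

*Proof:* A bin $E$ with probability $p(b)$ has $p'(b)=\mathbb E[G\,1_{b+G\in E}]$. By Cauchy–Schwarz, its contribution $p'^2/p$ is at most $\mathbb E[G^21_{b+G\in E}]$. Thus $\mathcal I\le1$.

Suppose the nearest threshold is at distance $z\ge1$ from $b$, and put $f(z)=\mathbb E[G^21_{|G|\ge z}]$. The bins not containing $b$ contribute at most $f(z)$ in total. The remaining bin has $p\ge1/2$. Applying Cauchy–Schwarz to its complement gives $p'^2\le(1-p)f(z)$. Hence $\mathcal I(b)\le2f(z)$, and the integral is at most $t(2+4\mathbb E|G|^3)\le9t$. ■

**Theorem 3. (Cost of conditioning)** *Let $m\le n/1000$ and $\sigma>0$. If an accurate scheme is $\sigma$-conditioned with probability at least $0.99$, and has weight $q$ or locality $q$, then*
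$$k^2qm\ge c\,\sigma^2d^4.$$

*Proof:* Choose distinct coordinates $j,j'$ and an angle $\psi$ uniformly. Let $w$ be uniform on the unit sphere of the other coordinates, and take
$$x=(\cos\psi\,e_j+\sin\psi\,e_{j'}+w)/\sqrt2.$$
For $1\le r\le N-4$, the first $r$ coordinates of a uniform point on $\sqrt N\,\mathbb S^{N-1}$ are within total variation $2(r+3)/(N-r-3)$ of a standard Gaussian vector [16]. The measurements see at most $m$ dimensions of $w$. We may therefore replace $w$ by $\mathcal N(0,I/(n-2))$, and $\hat x_j$ remains accurate with probability at least $2/3-0.01$.

Let $P$ project onto the row space. Call $(\Phi,j,j')$ *regular* if $\Phi$ is $\sigma$-conditioned and $P_{jj}+P_{j'j'}\le1/2$. By Markov's inequality, this has probability at least $0.98$.

Each column of $A$ satisfies $(Ae_j)(Ae_j)^\top\preceq P_{jj}AA^\top$. In the regular case, $Aw/\sqrt2$ thus has covariance at least $\nu^2I$, where $\nu^2=\sigma^2/(4n)$. Write it as $\nu G+G'$, with $G$ standard Gaussian and independent of $G'$. We condition on $G'$, which makes the measurements in different directions independent.

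Call a measurement *relevant* if its row is nonzero at $j$ or $j'$ (weight case), or if it is read for $j$ (locality case). There are at most $2q$ of these. The others are either unread or conditionally independent of the relevant ones with a law free of $\psi$.

If $n_i$ relevant rows have direction $i$, they form a quantizer with at most $n_ik$ thresholds, applied to $b_i(\psi)+G_i$. Here, for some phase $\psi_i$,
$$b_i(\psi)=\beta_i\cos(\psi-\psi_i),\qquad \beta_i^2=\frac{A_{ij}^2+A_{ij'}^2}{2\nu^2}.$$
The Fisher information about $\psi$ is $F(\psi)=\sum_i b_i'(\psi)^2\,\mathcal I_i(b_i(\psi))$. We have $|b_i'|\le\beta_i$, and $b_i$ traverses its range twice. Lemma 3 gives
$$\frac1{2\pi}\int_0^{2\pi}F\le3k\sum_i n_i\beta_i\le3k\Big(2q\sum_{\text{nonzero rows}}\beta^2\Big)^{1/2}.$$
Averaging over $j,j'$ gives $\mathbb E\beta_i^2=4/\sigma^2$. Therefore
$$\mathbb E[F\,1_{\rm regular}]\le9k\sqrt{qm}/\sigma.\tag{8}$$

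Set $\delta=200/d$. Let $\Delta$ be the total variation between the conditional output laws at $\psi$ and $\psi+\delta$. Cauchy–Schwarz gives
$$\Delta^2\le\sum_y\big(\sqrt{p_{\psi+\delta}(y)}-\sqrt{p_\psi(y)}\big)^2\le\frac\delta4\int_\psi^{\psi+\delta}F.\tag{9}$$
The two values of $x_j$ differ by $\sqrt2\,|\sin(\psi+\delta/2)|\sin(\delta/2)$. This exceeds $2/d$ except with probability at most $0.02$, and then no estimate is accurate for both. Adding the two success probabilities yields
$$2(2/3-0.01)\le1.04+\mathbb E[\Delta\,1_{\rm regular}].$$
The last expectation is thus at least $1/4$. By (8) and (9), $1/16\le9\delta^2k\sqrt{qm}/(4\sigma)$, which proves the claim. ■

*Remark:* For constant $\sigma$, cost $O(d/k)$ forces $m=\Omega(d^3/k)$. When $d/k\ge\log n$, Theorem 1 reaches that cost with $m=O(d^2\log n)$. No choice of thresholds or decoder lets a well-conditioned matrix match it once $d/k\gg\log n$.

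### B. Sign measurements

The measurements $\operatorname{sign}(\Phi x)$ of 1-bit HCS carry no scale. A local decoder must therefore compare its coordinate with the norm of the rest of the signal.

**Theorem 4. (Signs)** *For $M\ge M_0$ and $d_0\le d\le n^{1/3}$, the least locality of an accurate scheme with $y=\operatorname{sign}(\Phi x)$ is $\Theta(d^2+\Lambda)$.*

*Proof:* For the lower bound, let $Z$ be standard Gaussian on coordinates $2,\dots,n$. For $v\in\{1,1+20/d\}$, take
$$X=e_1+\sqrt{v/(n-1)}\,Z,\qquad x=X/\|X\|_2.$$
With probability at least $0.99$, $x_1=(1+v)^{-1/2}+O(n^{-1/2})$. The two centers differ by at least $3/d$, while $n^{-1/2}\le d^{-3/2}$. So $\hat x_1$ identifies $v$ with probability at least $0.65$ under each hypothesis.

The signs read for coordinate 1 depend only on a projection of $\sqrt v\,Z$ of dimension at most $q$. The Kullback–Leibler divergence between the hypotheses is therefore at most $q(v-1-\log v)/2\le100q/d^2$, where $v=1+20/d$. Pinsker's inequality gives $q\ge cd^2$. Theorem 2 supplies $q\ge c\Lambda$.

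For the upper bound, draw $z\sim\mathcal N(0,I_n)$ and put $g=\langle z,x\rangle$. With probability at least $0.9$, we have $0.1\le|g|\le3$, so $x'=x/(10g)$ lies in the unit ball. Independently take the scheme of Theorem 1 with three levels, resolution $60d$ and at most $m/4$ rows. For each of its rows $\phi$, the signs of $g$ and $\langle\phi\pm5z,x\rangle$ almost surely determine $Q(\langle\phi,x'\rangle)$. We thus recover $x'$ within $1/(60d)$ with conditional probability at least $0.9$.

To estimate $g$, we invert an empirical distribution function, as in [17]. Measure the signs of $\langle z_i-z,x\rangle$ for $Cd^2$ independent standard Gaussian vectors $z_i$. Given $g$, each is negative with probability equal to the normal distribution function at $g$. Its derivative is bounded below on $[-3,3]$. Chebyshev's inequality therefore gives an estimate $\hat g\in[-3,3]$ within $1/(20d)$ of $g$, with probability at least $0.9$.

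With probability at least $0.7$, the output $10\hat g\hat x'$ has error at most $30/(60d)+10/(20d)=1/d$. For large $M_0$ it uses at most $m$ rows, and its locality is $O(d^2+\Lambda)$. ■

*Remark:* We have not determined the least *weight* for sign measurements, or the effect of noise before quantization. The constants are not optimized, and we make no empirical claims.
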